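# Admissible Weights for Interior-Point Paths of a Fixed Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted interior-point paths in semidefinite programming (SDP) are defined by a symmetrization of the product $XS$ and a positive definite weight. For the four usual symmetrizations built from Cholesky factors or square roots, the paths are known to be well defined for weights close to a multiple of the identity. In this paper we ask how far this restriction can be relaxed for one fixed program with independent constraints and a complementary optimal pair, infeasible starting points being allowed.

For both Cholesky symmetrizations and for $X^{1/2}SX^{1/2}$ we determine all programs that admit every weight. For the Cholesky symmetrizations we prove a gap: every other program loses uniqueness once condition numbers above $17+12\sqrt2$, respectively $5+2\sqrt6$, are allowed. Both constants are sharp. The same bounds hold for the two square root symmetrizations, unless the span of the constraint matrices or its orthogonal complement lies in a line spanned by a definite matrix. For these two maps we also find the exact threshold of every program of order $n\ge12$ with $3\le m\le n(n+1)/2-3$ constraints.

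**Keywords:** semidefinite programming, weighted central path, uniqueness, spaces of symmetric matrices

## 1 INTRODUCTION

Existence theorems for weighted paths hold for all data at once. A counterexample to a stronger theorem of this kind says little about a particular program, such as the MAX-CUT relaxation, whose structure might allow many more weights. We therefore look for counterexamples inside a given program.

### 1.1 The primal and dual problems

Let $S^n$ be the space of real symmetric matrices of order $n$, with $X\bullet S=tr(XS)$, and let $N=n(n+1)/2$. We write $S^n_{++}$ for the positive definite cone, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $E_{ik}=e_ie_k^T+e_ke_i^T$. Consider the pair

$$\min\{C\bullet X \mid A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad \max\Big\{b^Ty\ \Big|\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}. \tag{1}$$

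We number the assumptions as in [12].

(A1) $A_1,\dots,A_m$ are linearly independent.

(A2) Both problems are strictly feasible.

(A3) There is a feasible triple $(X^*,y^*,S^*)$ with $X^*S^*=0$.

Throughout we assume (A1) and (A3). The latter follows from (A2). Put $\mathcal L=\mathrm{span}\{A_1,\dots,A_m\}$.

### 1.2 Symmetrizations and weighted paths

Write $X=L_XL_X^T$ and $S=U_SU_S^T$, where $L_X$ is lower and $U_S$ is upper triangular, both with positive diagonal. The symmetrizations in question are $\Phi_1=(XS+SX)/2$ and

$$\Phi_2=X^{1/2}SX^{1/2},\qquad \Phi_3=L_X^TSL_X,$$
$$\Phi_4=(X^{1/2}S^{1/2}+S^{1/2}X^{1/2})/2,\qquad \Phi_5=(U_S^TL_X+L_X^TU_S)/2 .$$

Let $\phi_j(\mu)=\mu$ for $j\le3$ and $\phi_j(\mu)=\sqrt\mu$ for $j=4,5$. A weighted path consists of the solutions of

$$A_i\bullet X=b_i+\mu\triangle b_i,\quad \sum_i y_iA_i+S=C+\mu\triangle C,\quad \Phi_j(X,S)=\phi_j(\mu)W,\quad X,S\succ0. \tag{2}$$

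Given a set of weights $\mathcal W_j$, one assumes:

(A4) The system (2) is solvable for some $\mu=\mu_0>0$ and some $W\in\mathcal W_j$.

For $W\succ0$ let $e(W)=(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$, and for $0<\varepsilon\le1$ let $\mathcal M_\varepsilon=\{W\succ0\mid e(W)<\varepsilon\}$. This is the open convex cone of weights with condition number below $(1+\varepsilon)/(1-\varepsilon)$, and $\mathcal M_1=S^n_{++}$.

Trnovská [12, Theorem 2] proved that, under (A1), (A3) and (A4), the system (2) has exactly one solution for all $\mu\in(0,\mu_0]$ and $W\in\mathcal W_j$, where

$$\mathcal W_1=S^n_{++},\qquad \mathcal W_2=\mathcal W_3=\mathcal M_{1/\sqrt2},\qquad \mathcal W_4=\mathcal W_5=\mathcal M_\tau,\quad \tau\approx0.125 .$$

### 1.3 Motivation and goal

The case $j=1$ goes back to Monteiro and Pang [6] and Preiss and Stoer [11]. The other cones come from estimates of Monteiro and Tsuchiya [7] and Monteiro and Zanjácomo [8, 9]. For $j=3$ all positive diagonal weights can also be used [2, 12]. The limiting behavior of weighted paths is studied in [4, 5]. These weight sets do not depend on the constraints, and neither do the sufficient conditions for Newton directions in [13]. We know of no earlier description of the weights allowed by a given program.

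Fix the program (1) and $j\in\{2,\dots,5\}$. Call $\mathcal M_\varepsilon$ *admissible* if the theorem above holds with $\mathcal W_j=\mathcal M_\varepsilon$, for all $\triangle b,\triangle C,\mu_0$ satisfying (A4). Let $\rho_j$ be the supremum of such $\varepsilon$, and put

$$\gamma_2=\gamma_3=\tfrac{2\sqrt2}{3},\qquad \gamma_4=\gamma_5=\sqrt{\tfrac23},\qquad \beta_2=\beta_3=\tfrac45,\qquad \beta_4=\beta_5=\tfrac12 .$$

Theorem 1 treats $j=3,5$. Either $\mathcal L$ and $\mathcal L^\perp$ have a certain zero pattern and all weights are admissible, or $\rho_j\le\gamma_j$. This bound is attained.

Theorem 2 treats $j=2,4$. Here $\rho_j\le\gamma_j$ unless $\mathcal L$ or $\mathcal L^\perp$ lies in a line spanned by a definite matrix. For $j=2$, all weights are admissible exactly when this matrix can be taken to be $I$. Moreover, $\rho_j=\beta_j$ for every program with $n\ge12$ and $3\le m\le N-3$, with no genericity assumption.

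Beyond these bounds, (2) has at least three solutions for some starting point. For suitable $b$ and $C$ there is also a starting point from which no path leads to smaller $\mu$. We do not settle the definite lines for $j=4$. We do not claim that $\gamma_2$, $\gamma_4$ or the number 12 are optimal.

The proofs degenerate $\mathcal L$ until a problem of order two or three appears. The limits we use are the initial subspaces of Gröbner basis theory [3, Chapter 15], and our minors imitate those of matroids. Degree theory [10] was applied to weighted complementarity problems in [1].

## 2 PRELIMINARIES

Let $X,S\succ0$. Put $(Y,Z)=(X^{1/2},S^{1/2})$ for $j=2,4$ and $(Y,Z)=(L_X,U_S)$ for $j=3,5$. With $T=Z^TY$ we have $\Phi_j=T^TT$ for $j=2,3$ and $\Phi_j=(T+T^T)/2$ for $j=4,5$. Differentiation shows that $D\Phi_j(X,S)[P,-R]=0$ if and only if

$$\begin{array}{lll} P=YH+HY,& R=Y^{-1}HS+SHY^{-1}& (j=2),\\ P=YH+HY,& R=ZH'+H'Z,\quad ZH+HZ=YH'+H'Y& (j=4),\\ P=GX+XG^T,& R=G^TS+SG& (j=3,5),\end{array}\tag{3}$$

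for some $H,H'\in S^n$ or some lower triangular $G$.

Both partial derivatives of $\Phi_j$ are invertible. For $j=2,4$, the operators applied to $H$ and $H'$ in (3) are positive definite. For $j=3,5$, the maps $X\mapsto T$, $S\mapsto T$ and $T\mapsto\Phi_j$ are local diffeomorphisms. Thus (3) defines an invertible operator $\mathcal H_j:R\mapsto P$. It is the identity at $X=S=I$, so $\det\mathcal H_j>0$ everywhere.

Let $\Pi,\Pi^\perp$ be the orthogonal projections onto $\mathcal L,\mathcal L^\perp$, and put

$$\delta_j(\mathcal L;X,S)=\det(\Pi\mathcal H_j|_{\mathcal L})=\det\mathcal H_j\cdot\det(\Pi^\perp\mathcal H_j^{-1}|_{\mathcal L^\perp}). \tag{4}$$

The second equality is Jacobi's identity for complementary minors, and empty determinants equal 1. If $\mathcal L=\mathbb RR$ or $\mathcal L^\perp=\mathbb RP$, where $P=\mathcal H_j(R)$, then $\delta_j$ has the sign of $P\bullet R$.

Consider the analytic map

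$$F(X,S)=(\Pi X,\Pi^\perp S,\Phi_j(X,S))$$

from $\Omega=\{X,S\succ0\mid\Phi_j(X,S)\in\mathcal M_\varepsilon\}$ to the open convex set $\Theta=\Pi(S^n_{++})\times\Pi^\perp(S^n_{++})\times\mathcal M_\varepsilon$. We call $\mathcal L$ *$(j,\varepsilon)$-negative* if $\delta_j<0$ somewhere on $\Omega$.

**Lemma 1** *a) $\mathcal M_\varepsilon$ is admissible if and only if $F$ is injective. Hence $\rho_j$ depends only on $\mathcal L$.*

*b) If $\delta_j>0$ on $\Omega$, then $\mathcal M_\varepsilon$ is admissible.*

*c) If $\mathcal L$ is $(j,\varepsilon)$-negative, then for any $b,C$ there are $\triangle b,\triangle C$ and $W\in\mathcal M_\varepsilon$ for which (2) has at least three solutions at $\mu=\mu_0=1$.*

Proof. We first show that $F$ is proper, by the argument of [12, Lemma 5]. Let $F(X_k,S_k)\to(\Pi X',\Pi^\perp S',W)\in\Theta$, with $X',S'\succ0$. Choose $X_k'\to X'$ and $S_k'\to S'$ such that $X_k-X_k'\in\mathcal L^\perp$ and $S_k-S_k'\in\mathcal L$. Then

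$$X_k\bullet S_k'+X_k'\bullet S_k=X_k\bullet S_k+X_k'\bullet S_k' .$$

By [12, Lemma 1], $X\bullet S=tr\,\Phi_j$ for $j=2,3$ and $X\bullet S\le2\,tr(\Phi_j^2)$ for $j=4,5$. So $(X_k,S_k)$ is bounded. Its limit points are positive definite, because $\det X\det S=(\det T)^2$ equals $\det\Phi_j$ for $j=2,3$ and is at least $(\det\Phi_j)^2$ for $j=4,5$.

Since $D\Phi_j[\triangle X,\triangle S]=D_X\Phi_j[\triangle X+\mathcal H_j\triangle S]$, the Jacobian of $F$ is $\pm\det D_X\Phi_j\cdot\delta_j$. We orient $\Theta$ so that it has the sign of $\delta_j$.

If $F(X,S)=F(I,I)$, then $S=X^{-1}$ by [12, Lemma 3], and $(X-I)\bullet(X^{-1}-I)=0$ gives $X=I$. Thus $F$ has degree one, and in particular it is onto. If $\delta_j>0$ on $\Omega$, every value therefore has exactly one preimage. If $\delta_j<0$ somewhere, Sard's theorem gives a regular value with a negative preimage, and this value also has at least two positive ones.

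Let $(X^0,S^0)$ solve (2) at $\mu_0$. For $\mu\le\mu_0$ both matrices of

$$(\hat X,\hat S)=\tfrac{\mu}{\mu_0}(X^0,S^0)+\big(1-\tfrac{\mu}{\mu_0}\big)(X^*,S^*)$$

are positive definite, and (2) reads $F(X,S)=(\Pi\hat X,\Pi^\perp\hat S,\phi_j(\mu)W)$. Conversely, every point of $\Theta$ arises at $\mu=1$ for suitable $\triangle b,\triangle C,W$. All three statements follow. ■

Negativity also prevents the continuation of paths.

**Lemma 2** *Let $\mathcal L$ be $(j,\varepsilon)$-negative. Then there are $b,C$ satisfying (A2), data $\triangle b,\triangle C$, a weight $W\in\mathcal M_\varepsilon$ and a solution of (2) at $\mu=1$ near which (2) has no solution with $\mu<1$ close to 1.*

Proof. By Sard's theorem, almost every ray from $F(I,I)$ is transversal to $F$. Choose such a ray that meets the open set $F(\{\delta_j<0\})$. Its preimage is an analytic curve, along which the derivative of the ray parameter is a nowhere vanishing multiple of $\delta_j$.

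Follow the curve from a point with $\delta_j<0$, in the direction of decreasing parameter. If the derivative never changed sign, properness would lead us to $(I,I)$, where $\delta_j>0$, a contradiction. So the parameter has a local minimum at some point $(X^0,S^0)$. By transversality, $DF$ has corank one there.

Take affine coordinates $(x,t)$ centered at $F(X^0,S^0)$, in which the ray lies in $\{x=0\}$ with parameter $t$ and the range of $DF$ is $\{t=0\}$. In suitable local coordinates on $\Omega$,

$$F(x,s)=(x,f(x,s)),\qquad Df(0,0)=0,\qquad f(0,s)\ge0 .$$

For a smooth curve $(x(t),t)$ through the origin, the equation $t=f(x(t),s)=f(0,s)+o(|t|)$ has no small solution with $t<0$. It remains to choose $b,C$ so that the right-hand side of (2) enters $\{t<0\}$ transversally as $\mu$ decreases from 1.

Let $(R,P,\Xi)\in\mathcal L\times\mathcal L^\perp\times S^n$ be the gradient of the coordinate $t$. It is orthogonal to the range of $DF$, and $R\ne0$ because $D_X\Phi_j$ is invertible. Put $W=\Phi_j(X^0,S^0)$. Applying $DF$ to $(X^0,0)$ and to $(0,S^0)$ gives

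$$R\bullet X^0=P\bullet S^0=-\phi_j'(1)\,\Xi\bullet W .$$

Take $C=S^0/2$ and $b_i=A_i\bullet X'$, where $X'=X^0/2-\eta R\succ0$ and $\eta>0$. Choose $\triangle b,\triangle C$ so that $(X^0,0,S^0)$ solves (2) at $\mu=1$. At this point

$$-\frac{dt}{d\mu}=R\bullet(X'-X^0)+P\bullet(C-S^0)-\phi_j'(1)\,\Xi\bullet W=-\eta\|R\|^2<0 .\qquad■$$

The next lemma is needed only to show that some of our bounds are exact. Its first part sharpens the estimates of [7, 8].

**Lemma 3** *If $\Phi_j(X,S)\in\mathcal M_{\beta_j}$, then $R\bullet\mathcal H_j(R)>0$ for all $R\ne0$. Consequently $\rho_j\ge\beta_j$.*

Proof. Let $P=\mathcal H_j(R)$ and $W=\Phi_j(X,S)$. Let $\dot Y,\dot Z$ be the derivatives of $Y,Z$ in the direction $(P,-R)$, and put $K=Y^{-1}\dot Y\neq0$.

Let $j=2,3$. Then $Y^{-1}PY^{-T}=K+K^T$ and $Y^TRY=K^TW+WK$, so

$$\tfrac12P\bullet R=tr\big(WK(K+K^T)\big)=\|TK\|^2+tr(T^TTK^2). \tag{5}$$

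Write $K=A+B$ with $A$ symmetric and $B$ skew. The eigenvalues of $K$ are real, so $tr(K^2)\ge0$, that is, $\|B\|\le\|A\|$.

Let $J$ be symmetric and orthogonal. Split $A=A'+A''$ into parts that commute and anticommute with $J$. Then

$$|tr(JKA)|=|tr(JA'^2)+tr(JBA'')|\le\|A\|^2-\|A''\|^2+\|A\|\|A''\|\le\tfrac54\|A\|^2 .$$

By convexity this holds for all symmetric $J$ with $\|J\|_2\le1$. After scaling $S$ we have $\|W-I\|_2<4/5$. Hence $\frac14P\bullet R=\|A\|^2+tr((W-I)KA)>0$.

Let $j=4,5$, and scale $S$ so that $E=W-I$ satisfies $0\prec E\prec2I$. Put $M=Z^T\dot Y=TK$ and $M'=-\dot Z^TY$. The matrix $Q=M-M'=\dot T$ is skew, and hence so is $B=M'-M^T$. From $P=\dot YY^T+Y\dot Y^T$ and $R=-\dot ZZ^T-Z\dot Z^T$ we get

$$\tfrac12P\bullet R=tr(MM'^T)+tr(T^TM'K).$$

We have $tr(TM'K)=tr(MM')$. For $j=5$ all the factors are triangular, and for $j=4$ both sides equal $tr(ZYH'H)$. Moreover,

$$tr(MM'^T)-tr(MM')=\tfrac12\|B\|^2-\tfrac12\|Q\|^2,\qquad tr(EM'K)=tr(EBK)+tr(EK^TWK).$$

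Substituting $T^T=2I+2E-T$, we obtain

$$\tfrac12P\bullet R=\Big[\tfrac12\|B\|^2+2tr(EBK)+2tr(EK^TWK)\Big]+\Big[2tr(M'K)-\tfrac12\|Q\|^2\Big].$$

Minimizing over skew $B$ shows that the first bracket is at least $2tr(EK^TWK)-\frac12\|KE-EK^T\|^2$. In an orthonormal basis with $E=diag(\epsilon_i)$, this equals

$$2\sum_{i,k}(1+\epsilon_i)\epsilon_kK_{ik}^2-\sum_{i<k}(\epsilon_kK_{ik}-\epsilon_iK_{ki})^2 .$$

By the Cauchy–Schwarz inequality it is positive, provided that $\frac{\epsilon_k}{1+\epsilon_i}+\frac{\epsilon_i}{1+\epsilon_k}<2$. This condition is equivalent to $(\epsilon_i-\epsilon_k)^2<2+\epsilon_i+\epsilon_k$, which holds on $(0,2)^2$.

It remains to see that the second bracket is nonnegative. For $j=5$, $Q$ is skew and triangular, so $Q=0$ and $tr(M'K)=\sum_iT_{ii}K_{ii}^2$. For $j=4$, twice the bracket is $4tr(H'H)+tr((ZH-H'Y)^2)$. Choose $V$ with $Y=VV^T$ and $V^TZV=diag(\sigma_i)$. The $\sigma_i$ are real eigenvalues of $T$, so they lie in $(1,3)$. With $h=V^{-1}HV^{-T}$ and $h'=V^TH'V$ the expression becomes

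$$\sum_{i,k}\big(\sigma_i\sigma_kh_{ik}^2+(4-\sigma_i-\sigma_k)h_{ik}h'_{ik}+h_{ik}'^2\big).$$

It is nonnegative because $|4-\sigma_i-\sigma_k|<2<2\sqrt{\sigma_i\sigma_k}$.

An operator with positive definite symmetric part has positive determinant, so Lemma 1 b) gives the last claim. ■

## 3 ADMISSIBLE WEIGHTS OF A FIXED PROGRAM

### 3.1 Coordinate subspaces

In Sections 3.1 and 3.2 let $j\in\{3,5\}$. For a lower triangular $g$ with positive diagonal, put $\mathcal L^g=g^T\mathcal Lg$. The substitution $(X,S)\mapsto(gXg^T,g^{-T}Sg^{-1})$ preserves $T$, and by (3),

$$\operatorname{sign}\delta_j(\mathcal L;gXg^T,g^{-T}Sg^{-1})=\operatorname{sign}\delta_j(\mathcal L^g;X,S). \tag{6}$$

So we may move $\mathcal L$ and work at $X=I$, $S=T^TT$. There $P=K+K^T$ with $K$ lower triangular, and $\frac12P\bullet R$ is the last expression in (5), since $\mathcal H_5=\mathcal H_3$.

Let $w\in\mathbb R^n$ have distinct sums $w_i+w_k$, $i\le k$. The *top* (*bottom*) of a nonzero symmetric matrix is the position $ik$ of its nonzero entry with the largest (smallest) such sum. Let $\mathcal E_w$ be the set of tops of the matrices in $\mathcal L$, and let $\mathcal L_w=\mathrm{span}\{E_{ik}\mid ik\in\mathcal E_w\}$.

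The bottom of a matrix $P\in\mathcal L^\perp$ is never in $\mathcal E_w$, since otherwise $P\bullet R\ne0$ for some $R\in\mathcal L$. With $D_t=diag(t^{w_i})$, an echelon basis shows that $D_t\mathcal LD_t\to\mathcal L_w$ as $t\to\infty$. By (6) and continuity,

$$\mathcal L_w\text{ is }(j,\varepsilon)\text{-negative}\ \Longrightarrow\ \mathcal L\text{ is }(j,\varepsilon)\text{-negative}. \tag{7}$$

Whenever we specify $w$ below, we perturb it slightly to make the sums distinct.

**Lemma 4** *Let $n=2$. The coordinate subspaces with the positions $\{11,22\}$, $\{12,22\}$, $\{12\}$ and $\{22\}$ are $(j,\varepsilon)$-negative for every $\varepsilon>\gamma_j$. For the first of them, $\rho_j=\gamma_j$.*

Proof. Let $T=\begin{pmatrix}p&0\\c&q\end{pmatrix}$ and $K=\begin{pmatrix}\xi&0\\\zeta&\eta\end{pmatrix}$. Then

$$\tfrac12P\bullet R=2(p^2+c^2)\xi^2+cq(3\xi+\eta)\zeta+q^2(\zeta^2+2\eta^2), \tag{8}$$

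$$e(\Phi_3)^2=1-\frac{4p^2q^2}{(p^2+q^2+c^2)^2},\qquad e(\Phi_5)^2=\frac{(p-q)^2+c^2}{(p+q)^2}.$$

For $\{11,22\}$, the lines $(\mathcal L^g)^\perp$ are those with $\xi=0\ne\zeta$. The form (8) is positive on all of them if $c^2<8q^2$, and negative on some if $c^2>8q^2$. For $c^2\ge8q^2$, the inequalities $(p-3q)^2\ge0$ and $(p-5q)^2\ge0$ give $e(\Phi_3)^2\ge8/9$ and $e(\Phi_5)^2\ge2/3$. Equality holds for $c^2=8q^2$ with $p=3q$ and $p=5q$, respectively. This proves both claims about $\{11,22\}$.

For $\{12,22\}$, one of the lines $(\mathcal L^g)^\perp$ is given by $\xi=\eta=1$, $\zeta=-2$. With $(p,q,c)=(7,10,13)$ the form (8) equals $-4$, while

$$e(\Phi_3)^2=1-(70/159)^2<8/9,\qquad e(\Phi_5)^2=178/289<2/3 .$$

Finally, let $J$ exchange the two coordinates. The map $(X,S,\mathcal L)\mapsto(JSJ,JXJ,J\mathcal L^\perp J)$ replaces $T$ by $JT^TJ$, so it preserves the spectrum of $\Phi_j$. By (3) and (4) it preserves the sign of $\delta_j$. It takes the first two subspaces to the last two. ■

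**Lemma 5** *Let $\mathcal L$ be the coordinate subspace of $S^n$ with the set of positions $\mathcal E$.*

*a) If $ii'\notin\mathcal E$ and $kk'\in\mathcal E$ for some $i\le i'\le k\le k'$, then $\mathcal L$ is $(j,\varepsilon)$-negative for every $\varepsilon>\gamma_j$.*

*b) If $il\notin\mathcal E$ and $lk\in\mathcal E$ for some $i<l<k$, then $\mathcal L$ is $(j,\varepsilon)$-negative for every $\varepsilon>\beta_j$.*

Proof. Fix any $i<k$, and let $X,S$ have no off-diagonal entries except at $ik$. On $\{i,k\}$ the matrix $T$ has a block as in Lemma 4. Denote its other diagonal entries by $d_l$.

The operator $\mathcal H_j$ preserves the groups of positions $\{ii,ik,kk\}$, $\{il,lk\}$ for $l\ne i,k$, and each remaining single position. So $\delta_j$ is a product with one factor for each group, and a factor is positive if $P\bullet R$ is positive definite on its group. By (5) this is so for single positions, and also for $\{il,lk\}$ with $l<i$ or $l>k$, where $K^2=0$. For $i<l<k$ and $K=\xi e_le_i^T+\eta e_ke_l^T$,

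$$\tfrac12P\bullet R=d_l^2\xi^2+cq\,\xi\eta+q^2\eta^2 . \tag{9}$$

This form is positive definite if $2d_l>|c|$ and indefinite if $2d_l<|c|$. Unless stated otherwise, choose $d_l$ so that $(\Phi_j)_{ll}$ is the larger eigenvalue of the $\{i,k\}$ block of $\Phi_j$. Then $2d_l>|c|$, and the condition number is that of the block.

a) Suppose that, for all $r<s$, the set $\mathcal E\cap\{rr,rs,ss\}$ is an initial segment of the list $rr,rs,ss$. Then $kk'\in\mathcal E$ implies successively $kk,\ i'i',\ ii'\in\mathcal E$, which is false. So some pair of indices carries one of the four sets of Lemma 4. Put the example from that lemma on this pair. Exactly one factor is then negative.

b) Take $c=2$, with $p=q=\sqrt3$ for $j=3$ and $p=q=2$ for $j=5$. The block of $\Phi_j$ has the eigenvalues $1,9$ and $1,3$, respectively. The form (8) is positive definite when $9c^2/(p^2+c^2)+c^2/q^2<8$, which holds in both cases.

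For the given $l$, take $d_l<1$ close to 1. Then $\Phi_j\in\mathcal M_\varepsilon$ and (9) is indefinite. So it is negative at $R=E_{lk}+\lambda E_{il}$ for some $\lambda$. This matrix is $g^TE_{lk}g$ with $g=I+\lambda e_ke_i^T$. At $X=gg^T$, $S=g^{-T}T^TTg^{-1}$, the factor of $\{il,lk\}$ is therefore the only negative one. ■

### 3.2 The Cholesky symmetrizations

Call $\mathcal L$ *split* if there is a real number $s$ such that, for all positions $(i,k)\ne(s,s)$,

$$P_{ik}=0\ \text{ for all }P\in\mathcal L^\perp\text{ if }i,k\le s,\qquad R_{ik}=0\ \text{ for all }R\in\mathcal L\text{ if }i,k\ge s .$$

If $s$ is not an integer, this says that the constraints fix a leading block of $X$ and do not involve the complementary trailing block. We write $P[i,k]$ for the principal submatrix of $P$ on the indices $i,\dots,k$.

**Theorem 1** *Assume (A1) and (A3), and let $j\in\{3,5\}$.*

*a) If $\mathcal L$ is split, then $S^n_{++}$ is admissible.*

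*b) Otherwise $\mathcal L$ is $(j,\varepsilon)$-negative for every $\varepsilon>\gamma_j$, so $\rho_j\le\gamma_j$. The constant $\gamma_j$ cannot be lowered.*

*c) If $P[1,k]$ and $R[k+1,n]$ are indefinite for some $k$, $P\in\mathcal L^\perp$ and $R\in\mathcal L$, then $\mathcal L$ is $(j,\varepsilon)$-negative for every $\varepsilon>\beta_j$, and $\rho_j=\beta_j$.*

Proof. a) The two zero patterns are preserved by $P\mapsto gPg^T$ and $R\mapsto g^TRg$. By (6) and connectedness, it suffices to show that $\delta_j\ne0$ at $X=I$, $S=T^TT$. Suppose that

$$P=K+K^T\in\mathcal L^\perp,\qquad R=T^T(M+M^T)T\in\mathcal L,\qquad M=TKT^{-1}.$$

Then the rows of $K$ with index below $s$ vanish. The columns of $M$ with index above $s$ vanish, and hence so do those of $K$. If $s$ is not an index, this gives $K^2=0$.

If $s$ is an index, we also have $e_s^TK=\kappa e_s^T$ and $Me_s=\kappa e_s$, with $\kappa=K_{ss}$. Then $K^2=\kappa Ke_se_s^T$ and

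$$tr(T^TTK^2)=\kappa\,(Te_s)^TM\,Te_s=\kappa^2T_{ss}^2\ge0 .$$

In both cases (5) gives $0=\frac12P\bullet R\ge\|TK\|^2$, so $K=0$.

b) The spaces $0$ and $S^n$ are split. So there is a smallest $l$ with $P[1,l]\ne0$ for some $P\in\mathcal L^\perp$, and a largest $h$ with $R[h,n]\ne0$ for some $R\in\mathcal L$. We have $l\le h$, since otherwise $s=h+\frac12$ splits $\mathcal L$.

If $l<h$, let $w$ be the indicator of $\{h,\dots,n\}$. The top of $R$ lies in the block $[h,n]$, and the bottom of $P$ lies in the block $[1,h-1]$.

If $l=h$, then $s=l$ does not split $\mathcal L$. So $P$ and $R$ can be chosen such that $R_{lk}\ne0$ for some $k>l$, or $P_{il}\ne0$ for some $i<l$. Let $w$ take the values $-1,0,3$ before, at and after the index $l$ in the first case, and $-3,0,1$ in the second. Then the top of $R$ lies in $[l,n]$ and the bottom of $P$ lies in $[1,l]$.

In all cases Lemma 5 a) applies to $\mathcal L_w$, and (7) gives the negativity of $\mathcal L$. Lemma 4 shows that $\gamma_j$ is attained.

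c) Call $x$ *isotropic* for a symmetric matrix $A$ if $x^TAx=0$. For an indefinite matrix, the isotropic vectors outside the kernel span the whole space. Choose such a vector $x$ for $P[1,k]$ with last coordinate 1, and such a vector $z$ for $R[k+1,n]$ with first coordinate 1.

Let $g_1$ be the identity with its last row replaced by $x^T$, and let $g_2$ be the identity with its first column replaced by $z$. Pass to $\mathcal L^g$ with $g=g_1^{-1}\oplus g_2$. Then $P_{kk}=R_{k+1,k+1}=0$, while the last row of $P[1,k]$ and the first row of $R[k+1,n]$ are nonzero.

Take $w=(0,\dots,0,-1,4,3,\dots,3)$, with $w_k=-1$. The bottom of $P$ is $(i,k)$ for some $i<k$, and the top of $R$ is $(k+1,h)$ for some $h>k+1$. If $(k,k+1)\in\mathcal E_w$, Lemma 5 b) applies to the indices $i<k<k+1$. Otherwise it applies to $k<k+1<h$. Now use (7) and Lemma 3. ■

Every plane of symmetric matrices contains a nonzero traceless matrix, which is indefinite. So c) holds, with $k=2$, for almost every $\mathcal L$ with $n\ge4$ and $2\le m\le N-2$.

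### 3.3 Minors of the constraint space

In this section let $j\in\{2,4\}$. These maps commute with orthogonal changes of basis, but (6) is no longer available. A part of (7) survives.

**Lemma 6** *If $w_1>\dots>w_n$ and $\mathcal L_w$ is $(j+1,\varepsilon)$-negative, then $\mathcal L$ is $(j,\varepsilon)$-negative.*

Proof. Let $D=D_t$ and write $(DXD)^{1/2}=D\hat Y$. Then

$$\hat Y\hat Y^T=X,\qquad \hat Y_{ik}=\theta_{ik}\hat Y_{ki}\quad(i<k),\qquad \theta_{ik}=t^{w_k-w_i}\to0 .$$

For $\theta=0$ these equations have the regular solution $L_X$. The implicit function theorem gives a nearby solution that is analytic in $(X,\theta)$. For this solution $D\hat Y$ is symmetric with positive leading minors, so it is the required square root. Thus $\hat Y\to L_X$ locally in $C^1$.

In the same way $(D^{-1}SD^{-1})^{1/2}=D^{-1}\hat Z$ with $\hat Z\to U_S$. At the pair $(DXD,D^{-1}SD^{-1})$ we have $T=\hat Z^T\hat Y$, and hence

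$$\Phi_j(DXD,D^{-1}SD^{-1})\to\Phi_{j+1}(X,S)\quad\text{locally in }C^1 .$$

So at this pair $\mathcal H_j(R)=D\hat{\mathcal H}_t(DRD)D$, where $\hat{\mathcal H}_t$ tends to the operator $\mathcal H_{j+1}$ at $(X,S)$. The sign of $\delta_j$ is that of the determinant of $\hat{\mathcal H}_t$ compressed to $D\mathcal LD$. This determinant tends to $\delta_{j+1}(\mathcal L_w;X,S)$. ■

For a vector $v\neq0$ we define two spaces of symmetric operators on $v^\perp$. The *deletion* $\mathcal L\setminus v$ consists of the compressions to $v^\perp$ of all $R\in\mathcal L$. The *contraction* $\mathcal L/v$ consists of those $R\in\mathcal L$ with $Rv=0$. A *minor* of $\mathcal L$ is obtained by a sequence of these operations. Since $(\mathcal L\setminus v)^\perp=\mathcal L^\perp/v$, the minors of $\mathcal L^\perp$ are the complements of the minors of $\mathcal L$.

**Lemma 7** *If a minor of $\mathcal L$ is $(j,\varepsilon)$-negative, then so is $\mathcal L$.*

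Proof. It suffices to treat one operation, with $v=e_n$. Let $(X',S')$ show the negativity of the minor, and let $Y',Z',\mathcal H_j'$ belong to this pair. Scale $S'$ so that 1 is an eigenvalue of $\Phi_j(X',S')$. Put

$$X=X'\oplus t^2,\qquad S=S'\oplus t^{-2},\qquad D=I\oplus t .$$

Then $\Phi_j(X,S)=\Phi_j(X',S')\oplus1\in\mathcal M_\varepsilon$. Decompose $S^n=S^{n-1}\oplus\mathbb R^{n-1}\oplus\mathbb R$ into the leading block, the rest of the last column, and the corner. By (3), $\mathcal H_j(R)=D\hat{\mathcal H}_t(DRD)D$ with $\hat{\mathcal H}_t=\mathcal H_j'\oplus B_t\oplus1$, where

$$B_t=(Y'+tI)(Y'^{-1}+tS')^{-1}\quad(j=2),\qquad B_t=\big[(Y'+tI)(I+tZ')^{-1}\big]^2\quad(j=4).$$

The matrix $B_t$ tends to $X'$ as $t\to0$ and to $S'^{-1}$ as $t\to\infty$. Both limits are positive definite.

In either limit $D\mathcal LD$ tends to a direct sum of subspaces of the three summands. The first of these is $\mathcal L\setminus v$ for $t\to0$ and $\mathcal L/v$ for $t\to\infty$. So the determinant of $\hat{\mathcal H}_t$ compressed to $D\mathcal LD$ tends to a positive multiple of $\delta_j$ of the minor. ■

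We now find small minors that cannot be avoided. Call a space *thin* if it lies in $\mathbb RA$ for some $A\succ0$. Equivalently, all its nonzero elements are definite.

**Lemma 8** *If neither $\mathcal L$ nor $\mathcal L^\perp$ is thin, then $\mathcal L$ has a minor of order two with the same property.*

Proof. Let $n\ge3$. It suffices to lower the order by one, and by duality we may assume $m\le N/2$. If $m=1$, compress to a hyperplane that contains a nonzero isotropic vector and a non-isotropic vector of $A_1$. Now let $m\ge2$.

Some nonzero $P\in\mathcal L^\perp$ has $\lambda_i(P)=0$ with $1<i<n$. Otherwise each such $\lambda_i$ would have constant sign on the connected set $\mathcal L^\perp\setminus\{0\}$. Since $\lambda_2(-P)=-\lambda_{n-1}(P)$, this would force $\lambda_2>0>\lambda_{n-1}$ and $n\ge4$. All nonzero $P\in\mathcal L^\perp$ would be nonsingular, giving $N-m\le n<N/2$, a contradiction.

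Take $0\neq v\in\ker P$. On $v^\perp$ the matrix $P$ is nonzero and not definite, so $(\mathcal L\setminus v)^\perp$ is not thin. We are done unless $\mathcal L\setminus v$ is thin.

In that case some nonzero $R\in\mathcal L$ has zero compression to $v^\perp$, so $R=va^T+av^T$. Choose nonzero vectors $u\perp v,a$ and $u'\perp u,v$. Then $R\in\mathcal L/u$ and $u'$ is isotropic for $R$, so $\mathcal L/u$ is not thin. Every element of $\mathcal L/u$ has the isotropic vector $u\in v^\perp$, so its compression to $v^\perp$ is zero. Hence $u'u'^T\in(\mathcal L/u)^\perp$, and this space is not thin either. ■

Call a space of order three a *hinge* if, in some orthonormal basis, it contains a matrix $R$ and its complement contains a matrix $P$ of the form

$$R=\begin{pmatrix}0&0&0\\0&0&1\\0&1&*\end{pmatrix},\qquad P=\begin{pmatrix}*&1&0\\1&0&0\\0&0&0\end{pmatrix}.$$

Reversing the basis shows that the complement of a hinge is a hinge. The space $\mathcal L$ has a hinge minor whenever there are vectors $u\ne0$, $v$ and a matrix $R\in\mathcal L$ such that

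$$u\perp\mathcal Lv,\qquad u^TRu=v^TRv=0,\qquad Rv\notin\mathbb R\,Ru . \tag{10}$$

Indeed, the first condition says that $P=uv^T+vu^T\in\mathcal L^\perp$. Choose $z$ orthogonal to $Ru$ but not to $Rv$. Then compress to $\mathrm{span}\{u,v,z\}$ and orthonormalize $u,v,z$ in this order.

**Lemma 9** *If $m\ge5$ and $\mathcal L$ has no hinge minor, then $\mathcal Lv=\mathbb R^n$ for some $v$.*

Proof. Choose $v$ that is not isotropic for some element of $\mathcal L$, and suppose that $0\ne u\perp\mathcal Lv$. Then $u$ and $v$ are independent. Let $\mathcal R\subset\mathcal L$ consist of the matrices with zero compression to $\mathrm{span}\{u,v\}$. Its codimension in $\mathcal L$ is at most two.

Since (10) fails for $(u,v)$ and for $(v,u)$, the linear maps $R\mapsto Ru$ and $R\mapsto Rv$ on $\mathcal R$ have the same kernel and parallel values. They are therefore proportional. So $\mathcal Rx=0$ for some nonzero $x\in\mathrm{span}\{u,v\}$.

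Put $U=\mathcal Lx$, so that $\dim U\le2$. We claim that $\dim(U\cap x^\perp)\le1$. This is clear unless $U\perp x$. In that case $xx^T$ and $uv^T+vu^T$ are independent elements of $\mathcal L^\perp$, so $\mathcal R$ has codimension at most one and $\dim U\le1$.

Let $R\in\mathcal L$ satisfy $Rx=0$. If $z\in U^\perp$ is isotropic for $R$, then $Rz=0$, because (10) fails for $(x,z)$. In particular, the compression of $R$ to $U^\perp$ is semidefinite. If this compression also has trace zero, then it vanishes. In that case $RU^\perp=0$, and the range of $R$ lies in $U\cap x^\perp$.

Such matrices $R$ therefore form a space of dimension at most one. But they are defined in $\mathcal L$ by at most three linear conditions, and $m\ge5$. This is a contradiction. ■

**Lemma 10** *If $n\ge12$ and $3\le m\le N-3$, then $\mathcal L$ has a hinge minor.*

Proof. First let $m\in\{3,4\}$. The function $\lambda_5+\lambda_{n-4}$ is odd, so it has a nontrivial zero in every plane of $\mathcal L$. Hence it has two independent zeros. Each of them has at most $n-5$ eigenvalues of either sign. If both are semidefinite, they have rank at most four, and a nonzero traceless combination of them has at most four eigenvalues of either sign.

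In every case $\mathcal L$ contains an indefinite $R$ with at most $n-5$ eigenvalues of either sign. A maximal subspace $V$ on which its quadratic form vanishes has dimension at least five and contains a vector $v$ with $Rv\ne0$. On $V$, the conditions $u\perp\mathcal Lv$ and $Ru\perp Rv$ amount to at most $(m-1)+1\le4$ linear equations. A nonzero solution $u$ satisfies (10). The cases $N-m\in\{3,4\}$ follow by duality.

Call a pair $(n,m)$ *free* if some $m$-dimensional subspace of $S^n$ has no hinge minor. Lemma 9, applied to this subspace and to its complement, gives two rules for a free pair.

(i) If $m\ge5$, then $m\ge n$ and $(n-1,m-n)$ is free.

(ii) If $N-m\ge5$, then $(n-1,m)$ is free.

Suppose that $(n,m)$ is free, with $5\le m\le N-5$ and $n\ge12$ as small as possible. By duality we may assume $m\le N/2$. If $n\ge13$, then $m\le N-n-5$, and (ii) contradicts minimality. So $n=12$, and $12\le m\le39$ by (i).

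If $m\in\{18,19\}$, rule (i) gives the free pair $(11,6)$ or $(11,7)$, which violates (i). Otherwise $m-5\in[7,12]\cup[15,34]$ is a sum of distinct numbers from $\{7,\dots,12\}$. Descend from order 12 to order 6, using (i) at the orders that occur in this sum and (ii) at the others. The dimension stays at least 5 and the codimension at least 16, so the rules apply. We reach the free pair $(6,5)$, which again violates (i). ■

### 3.4 The square root symmetrizations

We can now prove the second main result.

**Theorem 2** *Assume (A1) and (A3), and let $j\in\{2,4\}$.*

*a) If neither $\mathcal L$ nor $\mathcal L^\perp$ is thin, then $\mathcal L$ is $(j,\varepsilon)$-negative for every $\varepsilon>\gamma_j$, so $\rho_j\le\gamma_j$.*

*b) For $j=2$, the cone $S^n_{++}$ is admissible if and only if $\mathcal L\subset\mathbb RI$ or $\mathcal L^\perp\subset\mathbb RI$.*

*c) If $n\ge12$ and $3\le m\le N-3$, then $\mathcal L$ is $(j,\varepsilon)$-negative for every $\varepsilon>\beta_j$, and $\rho_j=\beta_j$.*

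Proof. a) By Lemmas 7 and 8 we may assume $n=2$. In a suitable orthonormal basis, either $\mathcal L=\mathbb RR$ with $R_{11}=0$, or $\mathcal L^\perp=\mathbb RP$ with $P_{22}=0$. For $w_1>w_2$, the space $\mathcal L_w$ is then one of the four in Lemma 4. Apply Lemma 6.

b) For $\mathcal L=0$ and $\mathcal L=S^n$ we have $\delta_2>0$ by (4). If $P=I$ in (3), then $H=Y^{-1}/2$ and $P\bullet R=tr(X^{-1}S)>0$. If $R=I$, Lyapunov's theorem shows that the eigenvalues of $Y^{-1}H$ are positive. Then $H\succ0$ and $P\bullet R=2\,tr(YH)>0$. This proves sufficiency.

For necessity, by a), let $\mathcal L$ or $\mathcal L^\perp$ be $\mathbb RA$, where $A\succ0$ is not a multiple of $I$. By Lemma 7 we may assume $n=2$ and $A_{12}\ne0$. Choose $B\succ0$ with $(AB)_{11}<0$, and let $t\downarrow0$.

If $\mathcal L^\perp=\mathbb RA$, take $P=A$, $Y=diag(t,1)$ and $S=B$. Then $2t^2HY^{-1}\to A_{11}e_1e_1^T$, so

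$$t^2P\bullet R\to A_{11}(AB)_{11}<0 .$$

If $\mathcal L=\mathbb RA$, take $R=A$, $Y=B$ and $S=diag(t,1)$. The matrix $K=B^{-1}H$ satisfies $2tK_{11}=A_{11}$, $2K_{22}=A_{22}$ and $K_{12}+tK_{21}=A_{12}$. Together with the symmetry of $BK$, this gives $K_{21}=O(1/t)$. So $He_2=BKe_2$ stays bounded, and $tH\to he_1e_1^T$ with $h>0$. Hence

$$tP\bullet R=2t\,tr(ABH)\to2h(AB)_{11}<0 .$$

In both cases $\mathcal L$ is $(2,1)$-negative.

c) For a hinge and $w_1>w_2>w_3$ we have $23\in\mathcal E_w$ and $12\notin\mathcal E_w$. By Lemmas 5 b) and 6, a hinge is $(j,\varepsilon)$-negative for every $\varepsilon>\beta_j$. By Lemma 7, so is every space with a hinge minor. Lemmas 10 and 3 complete the proof. ■

For the MAX-CUT relaxation, $\mathcal L$ is the space of diagonal matrices. If $n\ge4$, Theorem 1 c) applies with $k=2$, $P=E_{12}$ and $R=E_{33}-E_{44}$. Condition (10) holds with $u=e_1$, $v=e_2+e_3$ and $R=E_{22}-E_{33}$, so the proof of Theorem 2 c) applies as well. Together with Lemma 1 this gives the following.

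**Corollary 1** *Consider the constraints $X_{ii}=1$, $i=1,\dots,n$, with $n\ge4$ and any cost matrix $C$. Let $j\in\{2,\dots,5\}$. Then $\mathcal M_{\beta_j}$ is admissible. For every $\varepsilon>\beta_j$ there are $\triangle b$, $\triangle C$ and $W\in\mathcal M_\varepsilon$ for which the system (2) has at least three solutions at $\mu=1$.*

## REFERENCES

[1] X. Chi, M.S. Gowda, J. Tao, The Weighted Horizontal Linear Complementarity Problem on a Euclidean Jordan Algebra, arXiv:1710.03162, 2017.

[2] C.B. Chua, A New Notion of Weighted Centers for Semidefinite Programming, SIAM J. on Optimization, 16, 1092-1109, 2006.

[3] D. Eisenbud, Commutative Algebra with a View Toward Algebraic Geometry, Springer, 1995.

[4] Z. Lu, R.D.C. Monteiro, Error Bounds and Limiting Behavior of Weighted Paths Associated with the SDP Map $X^{1/2}SX^{1/2}$, SIAM J. on Optimization, 15, 348-374, 2004.

[5] A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of Weighted Central Paths and Super-linear Interior-Point Methods for Semi-definite Optimization, arXiv:2611.07080, 2026.

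[6] R.D.C. Monteiro, J.-S. Pang, On Two Interior-Point Mappings for Nonlinear Semidefinite Complementarity Problems, Math. Oper. Res., 23, 39-60, 1998.

[7] R.D.C. Monteiro, T. Tsuchiya, Polynomial Convergence of a New Family of Primal-Dual Algorithms for Semidefinite Programming, SIAM J. on Optimization, 9, 551-577, 1999.

[8] R.D.C. Monteiro, P. Zanjácomo, Implementation of Primal-Dual Methods for Semidefinite Programming Based on Monteiro and Tsuchiya Newton Directions and Their Variants, Technical report, Georgia Tech, Atlanta, 1997.

[9] R.D.C. Monteiro, P. Zanjácomo, General Interior-Point Maps and Existence of Weighted Paths for Nonlinear Semidefinite Complementarity Problems, Math. Oper. Res., 25, 381-399, 2000.

[10] E. Outerelo, J.M. Ruiz, Mapping Degree Theory, American Mathematical Society, 2009.

[11] M. Preiss, J. Stoer, Analysis of Infeasible-Interior-Point Paths Arising with Semidefinite Linear Complementarity Problems, Mathematical Programming, 99, 499-520, 2004.

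[12] M. Trnovská, Existence of Weighted Interior-Point Paths in Semidefinite Programming, Mathematical Methods in Economics and Industry, Herl'any, 2007.

[13] L. Tunçel, H. Wolkowicz, Strengthened Existence and Uniqueness Conditions for Search Directions in Semidefinite Programming, Linear Algebra Appl., 400, 31-60, 2005.
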